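# Implicit Bias and Tower Blow-up of Polyak Steps for Self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent with the Polyak step-size (PS) on a self-attention layer with a fixed linear decoder. Prior work shows that, over a finite horizon, PS moves the key-query matrix $W_t$ towards the max-margin token separator $W_{\rm mm}$, as normalized gradient descent does. We ask what PS does when it is neither capped nor stopped. We first prove a dichotomy that holds for every initialization. Either $W_t$ grows linearly and converges in direction to $W_{\rm mm}$, or it grows faster than every polynomial while the loss stays away from its infimum. We then describe the failure from saturated initializations. The norm grows as a *tower of exponentials*, and the direction approaches an explicit cycle of rank-one matrices. With two tokens the cycle has length at most two, while with three it can be arbitrarily long. For Gaussian tokens in high dimension $d$, convergence is guaranteed when every optimal token starts with attention weight at least $d^{-1+o(1)}$, and this exponent is sharp. Finally, even when PS converges on $n$ nearly orthogonal sequences, the time it needs can be a tower of height $n-1$.

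## 1 Introduction

Self-attention lets a transformer choose which tokens of a sequence to read. With a linear decoder, the training loss of an attention layer reaches its infimum only as the softmax saturates. The key-query weights therefore diverge, and the learned choice of tokens depends on the direction that the optimizer takes to infinity.

Tarzanagh et al. (2023a,b) related this direction to a hard-margin SVM whose solution $W_{\rm mm}$ separates the optimal token of each sequence from the others. Vasudeva, Deora and Thrampoulidis (2024) proved that normalized gradient descent (NGD) converges to this direction at rate $\tilde O(t^{-1/2})$ on nearly orthogonal data. They also studied the Polyak step-size. This rule suits the problem because the optimal loss is known in closed form, and it was faster than NGD in their synthetic experiments.

Their guarantee for PS holds only while every optimal token has softmax weight at most some $\beta<1$, and it needs a multiplier of order $\beta(1-\beta)$. Their experiments cap the step-size, so the method eventually becomes plain gradient descent (GD). This leaves three questions.

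- **Q1:** *Does PS converge to $W_{\rm mm}$ when it runs forever without a cap?*
- **Q2:** *When it does not, which directions does it select?*
- **Q3:** *How little attention can an optimal token receive at initialization before PS fails?*

**Contributions.** Section 3 answers Q1. For arbitrary token scores, any multiplier and any initialization, there are only two outcomes (Theorem 1). In the first, $\|W_t\|=\Theta(t)$ and the direction converges to that of $W_{\rm mm}$, at rate $O(1/t)$ if the SVM is nondegenerate. In the second, $\|W_t\|\ge\exp(t^{\Omega(1)})$ and training fails. On nearly orthogonal data with equal non-optimal scores, the first outcome occurs whenever the initial attention weights are large compared with the coherence (Theorem 2).

Section 4 answers Q2 for saturated initializations. PS then follows a map on the finite set of token pairs, and each step exponentiates the norm (Theorem 3). With two tokens, this map sends each sequence to the sequence *most orthogonal* to it. For Q3, we show that the critical attention weight for Gaussian tokens is $1/d$, up to a factor $\log d$ and factors polynomial in the size of the dataset (Theorem 4).

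Section 5 shows that blow-up can start from $W_0=0$, that cycles of any length occur, and that convergence can take non-elementary time. All proofs are given in full, most of them in the Appendix.

## 2 Preliminaries

Matrix norms and inner products are Frobenius, and $\overline W=W/\|W\|$. We write $\wedge,\vee$ for minimum and maximum. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t+1)=\exp(\mathrm{tow}(t))$.

The data are $n\ge2$ sequences $X_i$ of $T\ge2$ tokens $x_{i,\tau}\in\mathbb R^d$, with labels $y_i\in\{\pm1\}$. For a fixed decoder $u_*$, the softmax $\varphi$, and a $C^1$ loss $\ell$ with $\ell'<0$, we minimize
$$\hat L(W)=\frac1n\sum_{i=1}^n\ell\big(y_i\,u_*^\top X_i^\top\varphi(X_iWx_{i,1})\big).$$
The logits are $a_{i,\tau}(W)=x_{i,\tau}^\top Wx_{i,1}$ and the softmax weights are $\varphi_{i,\tau}$.

**Definition 1 (Scores and pairs).** The score of a token is $\gamma_{i,\tau}=y_iu_*^\top x_{i,\tau}$. We assume that each sequence has a unique token $\mathrm{opt}_i$ of largest score, and write $p_i=\varphi_{i,\mathrm{opt}_i}$. A *pair* is a triple $e=(i,\tau,\tau')$ with $\gamma_{i,\tau}>\gamma_{i,\tau'}$. Its matrix is
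$$Z_e=(x_{i,\tau}-x_{i,\tau'})\,x_{i,1}^\top .$$
Let $\mathcal P$ be the set of pairs and $N=|\mathcal P|\le nT^2/2$. Let $\mathcal C_i$ consist of the pairs $(i,\mathrm{opt}_i,\tau')$, and let $\mathcal C=\bigcup_i\mathcal C_i$.

Define the margins $m_i(W)=\min_{e\in\mathcal C_i}\langle Z_e,W\rangle$ and $m(W)=\min_im_i(W)$. The token SVM is
$$W_{\rm mm}=\arg\min\{\|W\|:m(W)\ge1\},\qquad\Lambda=\|W_{\rm mm}\|.\tag{W-SVM}$$

**Assumption 1 (Rankable tokens).** Some $W^\circ$ satisfies $\langle Z_e,W^\circ\rangle\ge1$ for all $e\in\mathcal P$.

This assumption is in force throughout. If the non-optimal tokens of each sequence have equal scores, it just says that (W-SVM) is feasible. For arbitrary scores, suppose that the queries $x_{i,1}$ are linearly independent and that each sequence has affinely independent tokens. Then all logit differences can be prescribed, so the assumption holds. This covers almost every dataset with $d\ge n\vee(T-1)$, as in Tarzanagh et al. (2023b).

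Under Assumption 1 the gradient never vanishes (Lemma 1), and $\inf\hat L=\hat L^*:=\frac1n\sum_i\ell(\gamma_{i,\mathrm{opt}_i})$. For a multiplier $\eta>0$, we study
$$W_{t+1}=W_t-\eta\,\frac{\hat L(W_t)-\hat L^*}{\|\nabla\hat L(W_t)\|^2}\,\nabla\hat L(W_t).\tag{PS}$$
Vasudeva et al. define the rule with $\eta=1/2$.

Let $c_-$ and $c_+$ be the minimum and maximum of $|\ell'(v)|(\gamma_{i,\tau}-\gamma_{i,\tau'})$ over pairs $(i,\tau,\tau')$ and over $v$ between the extreme scores of sequence $i$. Put $\chi=c_+/c_-$ and $\zeta=\max_{i,\tau,\tau'}\|(x_{i,\tau}-x_{i,\tau'})x_{i,1}^\top\|$.

## 3 Training Dynamics from Any Initialization

### 3.1 Setup

The dichotomy needs only Assumption 1. To guarantee the good outcome, we use the score condition of Vasudeva et al. and a measure of near-orthogonality.

**Assumption 2.** The non-optimal tokens of each sequence have equal scores, so that $\mathcal P=\mathcal C$. Moreover, $\kappa:=\min_i\min_{e,e'\in\mathcal C_i}\langle Z_e,Z_{e'}\rangle>0$.

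The *coherence* is then
$$\epsilon=\kappa^{-1}\max\{|\langle Z_e,Z_{e'}\rangle|:e\in\mathcal C_i,\ e'\in\mathcal C_j,\ i\ne j\}.$$

### 3.2 Main Results

Call (W-SVM) *nondegenerate* if it has a dual solution that is positive on every tight constraint.

**Theorem 1 (Dichotomy).** For every $\eta>0$ there are $r_0,c>0$, independent of $W_0$, such that the following holds.

1. If $m(W_t)\ge r_0$ for some $t$, then $\|W_t\|=\Theta(t)$, $\max_i(1-p_i(W_t))\le\exp(-\Omega(t))$, and
$$\|\overline W_t-\overline W_{\rm mm}\|=O(t^{-1/2}).$$
The last rate is $O(1/t)$ if (W-SVM) is nondegenerate.
2. Otherwise, $\hat L(W_t)\ge\hat L^*+c$ for all $t$, the direction $\overline W_{\rm mm}$ is not a limit point of $\overline W_t$, and
$$\|W_t\|\ge\exp(c\,t^{1/N})\quad\text{for all large }t.$$

In the first case we say that the trajectory is *captured*. GD can converge to locally optimal directions other than $W_{\rm mm}$ (Tarzanagh et al., 2023b). By Theorem 1, a PS trajectory of polynomial growth never does.

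**Theorem 2 (Convergence above the coherence).** Under Assumption 2, let $\beta=\frac12\wedge\min_ip_i(W_0)$. If
$$\beta\ge6(1\vee\eta)\,\chi\,n\epsilon,$$
then the trajectory is captured, and every step has length at most $3\eta\chi\beta^{-1}\sqrt{2n/\kappa}$.

This guarantee has no time horizon and no upper bound on the softmax weights, and it allows any multiplier when the coherence is small enough.

### 3.3 Remarks

**Failure comes from the step length.** Theorem 4 will show that the condition on $\beta$ cannot be dropped. The next statement serves as a control: on such data, bounded steps succeed from every starting point.

**Proposition 1.** Under Assumption 2, suppose that $4n\epsilon\le\kappa/\zeta^2$. Consider any method that moves along $-\nabla\hat L$ with step lengths in a fixed interval $[s_-,s_+]\subset(0,\infty)$. From every $W_0$, it satisfies the conclusions of Theorem 1(1).

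This covers NGD. It also covers PS with a cap on $\|W_{t+1}-W_t\|$, since Lemma 1 shows that PS steps have length at least $\eta/(\chi\zeta)$ under Assumption 2. Unlike a cap on the step-size, a cap on the length keeps the linear growth of the norm.

### 3.4 Proof Sketch of Theorem 1

The length of a PS step is proportional to the loss gap divided by the gradient norm. When all margins are large, both quantities have order $\exp(-m(W))$, so the steps have constant length. They may be too long to decrease the loss, but the iterates stay near a polyhedron of growing margin.

If the margin never becomes large, the loss gap has order one. A step can then be short only if some $\langle Z_e,W_t\rangle$ is close to zero. Every step also makes progress along $W^\circ$. As a result, the trajectory can tour a fixed collection of the hyperplanes $\langle Z_e,W\rangle=0$ only logarithmically many times, as long as it stays away from the others. Induction on the size of the collection shows that a path of length $S$ contains at most $(C\log S)^N$ steps.

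## 4 Training Dynamics from Saturated Initialization

### 4.1 Setup

We again allow arbitrary scores. For a pair $e=(i,\tau,\tau')$, put
$$h_e(W)=2\max_sa_{i,s}(W)-a_{i,\tau}(W)-a_{i,\tau'}(W).$$
The weight of $Z_e$ in the gradient has order $\exp(-h_e)$. Let $\mu(W)\le\mu'(W)$ be the two smallest of the $N$ numbers $h_e(W)$, and let $\nu=\mu\wedge(\mu'-\mu)$. If $\nu(W)>0$, a unique pair $\pi(W)$ attains the minimum.

Next, list the logit gaps $|a_{i,\tau}(W)-a_{i,\tau'}(W)|$ over all $i$ and $\tau<\tau'$, and add the entry $0$. Let $\rho(W)$ be the largest entry, and let $\mathrm{sep}(W)$ be the smallest distance between two entries.

**Definition 2 (Successor map).** The data are *generic* if $\omega:=\zeta^{-2}\min_e\mathrm{sep}(Z_e)>0$. The *successor* of a pair $e$ is then
$$F(e)=\pi(Z_e).$$
The pair $e$ is *separating* if $m(Z_e)>0$. A matrix $W$ is *saturated* if
$$\nu(W)\ge\log\frac{K(1+\rho(W))}{\omega},\qquad K=128\,nT^4\chi\,(1\vee\eta^{-1}).$$

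Almost every dataset is generic (Lemma 4), and $F$ is well defined because $\nu\ge\mathrm{sep}$ (Lemma 1). When $T=2$, each sequence has one pair, and
$$F(i)=\arg\min_j|\langle Z_i,Z_j\rangle|.$$

**Data model.** For our quantitative result, fix a unit vector $u_*$, arbitrary labels and arbitrary positions $\mathrm{opt}_i$. Let
$$x_{i,\tau}=\mathbb 1\{\tau=\mathrm{opt}_i\}\,y_iu_*+\xi_{i,\tau},\qquad\xi_{i,\tau}\overset{\rm iid}\sim\mathcal N(0,I_d-u_*u_*^\top).\tag{DM}$$

### 4.2 Main Results

**Theorem 3 (Tower blow-up).** Let the data be generic, and let $W_0$ be saturated with $m(W_0)<0$. Put $e_0=\pi(W_0)$ and $e_{t+1}=F(e_t)$.

1. If no $e_t$ is separating, then $m(W_t)<0$ and $\zeta\|W_t\|\ge\mathrm{tow}(t)$ for all $t$. Moreover,
$$\log\|W_{t+1}\|=\Theta(\|W_t\|),\qquad\|\overline W_{t+1}-\overline Z_{e_t}\|\to0 .$$
2. If some $e_t$ is separating and $\nu(W_0)\ge r_0$, then the trajectory is captured.

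If $T=2$, every cycle of $F$ has length at most two. For any $T$, if Assumption 2 holds with $\epsilon<1$, then $|\langle\overline Z_e,\overline Z_{F(e)}\rangle|\le\epsilon$ for every $e$, so the direction does not converge in case 1.

In the first case we say that the trajectory *blows up*. Since $\mathcal P$ is finite, its direction approaches a cycle of rank-one matrices. The possible cycles do not depend on the loss or on the multiplier. The theorem settles the outcome along almost every ray.

**Corollary 1.** Let the data be generic. For almost every $V$ and all sufficiently large $\sigma$, the trajectory from $W_0=\sigma V$ is captured if $m(V)>0$ or if the $F$-orbit of $\pi(V)$ contains a separating pair. Otherwise it blows up.

A separating pair is a single token pair whose matrix selects the optimal token in all $n$ sequences. In (DM) this is exponentially unlikely in $n$, however large $d$ is. The next theorem locates the transition between the two outcomes.

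**Theorem 4 (Critical attention weight).** Take the exponential loss and $\eta=1/2$. There is an absolute constant $C$ with the following property. Let $\delta\in(0,\frac12)$ and $\Gamma=\log(nT/\delta)$, and suppose that $n\ge C\Gamma$ and $d\ge C(n\Gamma\vee T)$. With probability at least $1-\delta$, data from (DM) satisfy the hypotheses of Proposition 1 and all of the following.

1. The trajectory is captured from every $W_0$ with
$$\min_ip_i(W_0)\ge\frac{Cn\Gamma}{d}.$$
2. The trajectory blows up on a nonempty open set of $W_0$ with
$$\min_ip_i(W_0)\ge\frac{(\delta/nT)^C}{d\log d}.$$
3. Let $W_0$ have independent $\mathcal N(0,\sigma^2/d^2)$ entries, so that the logits have scale $\sigma$. With probability at least $1-\delta$ over $W_0$, the trajectory is captured if $C\sigma\sqrt\Gamma\le\log\frac{d}{CnT\Gamma}$, and it blows up if $\sigma\ge Cn^2T^4\delta^{-1}\log\frac{dnT}\delta$.

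When $nT/\delta=d^{o(1)}$, the smallest attention weight that guarantees convergence is therefore $d^{-1+o(1)}$. Equivalently, PS is guaranteed to recover from wrong logit gaps up to $(1+o(1))\log d$, and no further. On the same data, bounded steps recover from gaps of any size.

### 4.3 Proof Sketch of Theorem 3

At a saturated $W$, the gradient has size about $\exp(-\mu(W))$ and comes almost entirely from the pair $e=\pi(W)$. If any sequence attends to a wrong token, the loss gap has order one. PS therefore moves a distance of about $\exp(\mu(W))$ along $Z_e$, even when $e$ belongs to a sequence that is already correct.

This step dwarfs the current logits, so the next iterate behaves like a large multiple of $Z_e$. It is again saturated, and its dominant pair is $F(e)$. Its value of $\mu$ is proportional to the length of the step just taken, so the following step is exponential in this one.

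## 5 Examples

In this section the loss is exponential, $\eta=1/2$, and all labels are $1$. The first example shows that zero initialization is not safe when the coherence is large.

**Example 1 (Blow-up from zero).** Let $n=d=3$, $T=2$, $q=(1,0,0)^\top$ and $u_*=(0,0,1/\delta)^\top$. Put $x_{i,1}=q$ and $x_{i,2}=q+k_i$, where
$$k_1=(2+\delta,0,\delta)^\top,\qquad k_2=(1,3,\delta)^\top,\qquad k_3=(-3,-3,\delta)^\top.$$
The scores are $0$ and $1$, and $Z_i=k_iq^\top$. Assumption 1 holds with $W^\circ=u_*q^\top$.

As $\delta\downarrow0$, the rows of the Gram matrix of the $Z_i$ tend to $(4,2,-6)$, $(2,10,-12)$ and $(-6,-12,18)$. So $K/\omega$ stays bounded, no pair is separating, $F(1)=2$ and $F(2)=1$.

At $W_0=0$, the three pairs have equal weights in the gradient. Thus $W_1=(c/\delta)(1,0,3)^\top q^\top$, with $c>0$ independent of $\delta$. Its margins are $(c/\delta)(2,1,-3)+O(1)$, so it is saturated for small $\delta$. By Theorem 3, the trajectory from $W_1$ blows up, and its direction asymptotically alternates between $\overline Z_2$ and $\overline Z_1$.

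Other choices of the successor map give long transients and long cycles.

**Theorem 5 (Tower time and arbitrary periods).**

1. For every large $n$, there are data with $T=2$, token norms at most $2$ and coherence at most $3n^{-3}$, and a nonempty open set of initializations with logit gaps $O(\log n)$, from which the trajectory is captured but
$$\langle\overline W_t,\overline W_{\rm mm}\rangle\le\tfrac12\qquad\text{for all }n\le t\le\mathrm{tow}(n-1).$$
2. For every $n\ge3$, there are data with $T=3$ satisfying Assumption 2, and a nonempty open set of initializations, from which the trajectory blows up along a cycle of length $n$.

## 6 Related Work

**Implicit bias of attention.** The max-margin bias of GD for linear classifiers is due to Soudry et al. (2018). Ji and Telgarsky (2021) obtain fast rates with normalized steps, and Wang et al. (2024) give $\Omega(1/t)$ lower bounds on the directional error of NGD. For attention, Tarzanagh et al. (2023a,b) introduce token scores and (W-SVM). Huang et al. (2024) treat next-token prediction, Varre et al. (2026) study the polarization of softmax under gradient flow, and Goel et al. (2026) analyze preconditioned training. The closest work is Vasudeva et al. (2024). Theorem 2 adapts their idea of keeping the optimal softmax weights bounded below by a two-case induction. Our negative results lie outside the small-initialization, finite-horizon regime of their PS theorem. We know of no earlier description of the infinite-horizon dynamics of PS for attention.

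**Polyak steps.** The rule goes back to Polyak (1969). See Loizou et al. (2021) for stochastic and capped versions, and He et al. (2025) for tight convex rates. It is known that PS can fail. Berrada et al. (2020) give a non-convex scalar function with a two-point cycle, and Varner and Patel (2024) construct one on which the iterates diverge. Orabona and D'Orazio (2025) prove instability and cycling when the optimal value is underestimated. Here the optimal value is exact, but a wrongly saturated sequence acts locally like such an underestimate. What is new is the growth dichotomy, the finite map that governs the failure, and the threshold at which it begins.

**Proof techniques.** The distance to a polyhedron is the classical potential for relaxation methods (Agmon, 1954). The bounded-residual argument for the $O(1/t)$ rate follows the analysis of herding (Chen et al., 2010). Splitting time into blocks that contain every index is familiar from products of projections (Meshulam, 1996). The bound of two on the period is the reciprocal nearest-neighbour argument from clustering (Murtagh, 1983).

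## 7 Conclusion and Future Work

PS has the max-margin bias of NGD as long as its steps stay bounded. One confidently wrong sequence can replace this bias with tower growth along a cycle of rank-one directions. For Gaussian tokens, this becomes possible at an attention weight of about $1/d$.

Two gaps remain. We prove tower growth for saturated initializations, but only stretched-exponential growth for arbitrary failing ones. We do not know whether almost every failing trajectory becomes saturated. Also, the two sides of Theorem 4 differ by factors polynomial in $n$ and $T$, so they determine the exponent of $d$ only when $nT/\delta=d^{o(1)}$. Stochastic Polyak steps and a trainable decoder are natural next cases.

# Appendix

## A Dynamics from Any Initialization

### A.1 Preliminaries

Multiplying all tokens by $s$, the decoder by $1/s$ and $W$ by $1/s^2$ preserves scores and logits, and maps PS trajectories to PS trajectories. It also preserves $\chi,\epsilon,\omega$. We therefore take $\zeta=1$, except in Lemma 4 and Sections B.3 and B.4.

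Write $f=n(\hat L-\hat L^*)$ and $G=-n\nabla\hat L$. A PS step is
$$W^+=W+\eta fG/\|G\|^2 .$$
In Appendix A, the constants $c,C>0$ and those in $\asymp$ may depend on the data, the loss and the step rule. They do not depend on $t$, nor on $W_0$ unless stated. Asymptotic notation in $t$ may depend on $W_0$.

### A.2 Key Lemmas

**Lemma 1.** For every $W$:

1. $G=\sum_{e\in\mathcal P}w_eZ_e$, where $w_e/(\varphi_{i,\tau}\varphi_{i,\tau'})\in[c_-,c_+]$ for $e=(i,\tau,\tau')$. Hence
$$c_-T^{-2}\exp(-h_e)\le w_e\le c_+\exp(-h_e).$$
With $w=\sum_ew_e$, we have $w/\|W^\circ\|\le\|G\|\le w$.
2. $c_-\sum_i(1-p_i)\le f\le c_+\sum_i(1-p_i)$.
3. $h_e\ge|\langle Z_e,W\rangle|$ for all $e$, each $\mathcal C_i$ contains a pair with $h_e=|m_i|$, and
$$\|W\|\ge\rho\ge|m|\ge\mu\ge\nu\ge\mathrm{sep}.$$

*Proof.* (1) Let $\bar\gamma_i=\sum_\tau\varphi_{i,\tau}\gamma_{i,\tau}$. Differentiating the softmax gives
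$$G=\sum_i|\ell'(\bar\gamma_i)|\sum_\tau\varphi_{i,\tau}(\gamma_{i,\tau}-\bar\gamma_i)\,x_{i,\tau}x_{i,1}^\top.\tag{1}$$
Substitute $\gamma_{i,\tau}-\bar\gamma_i=\sum_{\tau'}\varphi_{i,\tau'}(\gamma_{i,\tau}-\gamma_{i,\tau'})$ and combine the terms $(\tau,\tau')$ and $(\tau',\tau)$. This gives $w_e=|\ell'(\bar\gamma_i)|(\gamma_{i,\tau}-\gamma_{i,\tau'})\varphi_{i,\tau}\varphi_{i,\tau'}$. The weight $\varphi_{i,\tau}$ lies between $1/T$ and $1$ times $\exp(a_{i,\tau}-\max_sa_{i,s})$. Finally, $\langle G,W^\circ\rangle\ge w$ and $\|Z_e\|\le1$.

(2) Apply the mean value theorem to $\ell(\bar\gamma_i)-\ell(\gamma_{i,\mathrm{opt}_i})$.

(3) Call a token *top* if it has the largest logit in its sequence. By definition $h_e\ge|\langle Z_e,W\rangle|$, with equality if $e$ contains a top token. The pair formed by $\mathrm{opt}_i$ and the non-optimal token of largest logit contains a top token, so it has $h_e=|m_i|$. This gives every claim except $\nu\ge\mathrm{sep}$.

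For that claim assume $\mathrm{sep}>0$. The values $h_e$ of pairs containing a top token are different entries of the list of gaps. If $e$ contains no top token, one of its two tokens differs in score from the top token and so forms a pair $e'$ with it. Then $h_e\ge h_{e'}+\mathrm{sep}$. Hence $\mu\ge\mathrm{sep}$ and $\mu'-\mu\ge\mathrm{sep}$. ∎

Fix $r_1>0$ so large that $m(W)\ge r_1$ implies, for all $i$ and $\tau\ne\mathrm{opt}_i$,
$$p_i\ge\tfrac12,\qquad\bar\gamma_i-\gamma_{i,\tau}\ge\tfrac12(\gamma_{i,\mathrm{opt}_i}-\gamma_{i,\tau}).$$
For each $i$ the coefficients in (1) sum to zero, so we may subtract $x_{i,\mathrm{opt}_i}$ from every $x_{i,\tau}$. For $m(W)\ge r_1$ this gives $G=\sum_{e\in\mathcal C}v_eZ_e$, where for $e=(i,\mathrm{opt}_i,\tau)$,
$$v_e=|\ell'(\bar\gamma_i)|(\bar\gamma_i-\gamma_{i,\tau})\varphi_{i,\tau}\asymp\exp(-\langle Z_e,W\rangle).$$
Put $\theta_e=v_e/\sum_{e'}v_{e'}$ and $g=\sum_e\theta_eZ_e$. Then
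$$\Lambda^{-1}\le\|g\|\le1,\qquad\theta_e\le C\exp\big(m(W)-\langle Z_e,W\rangle\big),\qquad\langle g,W\rangle\le m(W)+C.\tag{2}$$
The last bound uses $x\exp(-x)\le1$. Also $f\asymp\sum_ev_e\asymp\|G\|$, so PS steps have length $\asymp1$ in this region.

**Lemma 2 (Capture).** Consider a method that moves along $G$, with step length in a fixed interval $[s_-,s_+]\subset(0,\infty)$ whenever $m(W_t)\ge r_1$. There is $r_0$ such that $m(W_0)\ge r_0$ implies the conclusions of Theorem 1(1).

*Proof.* While $m(W_t)\ge r_1$, we have $W_{t+1}=W_t+\alpha_tg_t$ with $\alpha_t\asymp1$. Let $S_t=\sum_{k<t}\alpha_k$ and $W_*=W_{\rm mm}/\Lambda^2$. By the KKT conditions, $W_*$ is a convex combination of the tight $Z_e$. Also $\langle Z_e,W_*\rangle\ge\|W_*\|^2=\Lambda^{-2}$ for all $e\in\mathcal C$.

*The margin grows.* Let $l_t=m(W_0)+S_t/(2\Lambda^2)$. Let $Y_t$ be the projection of $W_t$ onto the polyhedron $\{m\ge l_t\}$, and put $D_t=\|W_t-Y_t\|$. If $D_t>0$, then $W_t+(l_t-m(W_t))W_{\rm mm}$ lies in the polyhedron, so $l_t-m(W_t)\ge D_t/\Lambda$. Since $\langle g_t,Y_t\rangle\ge l_t$, (2) yields
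$$\langle W_t-Y_t,\;g_t-W_*/2\rangle\le C-\frac{D_t}\Lambda+\frac{D_t}{2\Lambda}.$$
This also holds if $D_t=0$. The point $Y_t+\alpha_tW_*/2$ lies in the next polyhedron, so
$$D_{t+1}^2\le D_t^2+\alpha_t(C-D_t/\Lambda).$$
Thus $D_t$ cannot increase once it exceeds $C\Lambda$. As $D_0=0$, we get $D_t\le C_1$ for a constant $C_1$. The margin is $1$-Lipschitz, so $m(W_t)\ge l_t-C_1$. With $r_0=r_1+C_1$, induction shows that $m(W_t)\ge r_1$ for all $t$. Hence $m(W_t)\ge ct$, which gives the claims on $\|W_t\|$ and $p_i$.

*The direction converges.* Put $V_t=W_t-S_tW_*$. Since $\langle W_*,g_t-W_*\rangle\ge0$, (2) gives
$$\langle V_t,g_t-W_*\rangle\le\langle W_t,g_t-W_*\rangle\le C+\min_{e\in\mathcal C}\langle Z_e-W_*,W_t\rangle.\tag{3}$$
The minimum is at most zero. So $\|V_{t+1}\|^2\le\|V_t\|^2+C$ and $\|V_t\|=O(\sqrt t)$. As $S_t\asymp t$, the rate $O(t^{-1/2})$ follows.

*The nondegenerate case.* Let $\mathcal E$ be the span of the matrices $Z_e-W_*$ over tight $e$. These matrices are orthogonal to $W_*$. For non-tight $e$, we have $\langle Z_e,W_t\rangle-m(W_t)\ge cS_t-2\|V_t\|$, so the weights $\theta_e$ are summable over $t$ by (2). Hence the component of $V_t$ orthogonal to $\mathcal E$ is bounded.

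By nondegeneracy, a strictly positive combination of the tight $Z_e-W_*$ vanishes. By compactness, $\min_{e\text{ tight}}\langle Z_e-W_*,U\rangle\le-c\|U\|$ for all $U\in\mathcal E$. The right side of (3) is therefore at most $O(1)-c\|V_t\|$. This gives
$$\|V_{t+1}\|^2\le\|V_t\|^2+\alpha_t\big(O(1)-c\|V_t\|\big).$$
So $V_t$ is bounded, and the rate is $O(1/t)$. ∎

### A.3 Proof of Theorem 1

Part 1 is Lemma 2. For part 2, suppose that $m(W_k)<r_0$ for all $k$. At each time some $i$ has $1-p_i\ge1/(1+\exp r_0)$, so $f\asymp1$. This proves the claim about the loss.

Write $W_{k+1}=W_k+\alpha_k\sum_{e\in\mathcal P}(w_e/w)Z_e$. By Lemma 1, $\alpha_k=\eta fw/\|G\|^2\asymp1/w$. In particular $\alpha_k\ge c$. Fix a large $t$, and put $S=\sum_{k<t}\alpha_k\ge ct$. Taking the inner product with $W^\circ$ gives
$$\|W_t\|\ge S/\|W^\circ\|-\|W_0\|.\tag{4}$$
We will show that $t\le(C\log S)^N$.

Let $R=2\log S$. Call $e$ *live* at time $k<t$ if $|\langle Z_e,W_k\rangle|\le R$. By Lemma 1, a pair that is not live has
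$$w_e/w\le C\alpha_k\exp(-R)\le C/S.\tag{5}$$
In particular, some pair is live at each time.

Take an interval $I\subset\{0,\dots,t-1\}$, and let $\mathcal A$ be the set of pairs that are live at some time in $I$. Let $U$ be the orthogonal projection of $W^\circ$ onto $\mathrm{span}\{Z_e:e\in\mathcal A\}$, and put $\psi_k=\langle U,W_k\rangle$. We have $\langle U,Z_e\rangle\ge1$ for $e\in\mathcal A$, and $\|U\|\le\|W^\circ\|$. With (5), this gives for $k\in I$
$$\psi_{k+1}-\psi_k\ge\alpha_k/2,\qquad|\psi_k|\le C_2\max_{e\in\mathcal A}|\langle Z_e,W_k\rangle|.\tag{6}$$
The constant $C_2\ge1$ is uniform because there are finitely many sets $\mathcal A$.

Split $I$ greedily into *rounds* and a remainder. A round is a shortest block of consecutive times during which every pair of $\mathcal A$ is live at least once. Suppose that a round starts at time $k$ and that its coefficients $\alpha$ sum to $s$. Then $|\langle Z_e,W_k\rangle|\le R+s$ for all $e\in\mathcal A$. By (6),
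$$|\psi_k|\le C_2(R+s),$$
and $\psi$ increases by at least $s/2\ge c$ during the round.

Since $\psi$ is increasing on $I$, at most $CR$ rounds start with $|\psi_k|\le2C_2R$. Any other round has $s\ge|\psi_k|/(2C_2)$. So at most $C$ such rounds start with $\psi_k$ in any one dyadic interval $\pm[2^j,2^{j+1}]$. As $|\psi_k|\le C_2(R+S)$ at the start of each round, there are at most $C\log S$ rounds in total.

Let $M_j$ be the largest length of an interval in which at most $j$ pairs are ever live, so $M_0=0$. A round with its last time removed misses a pair of $\mathcal A$, and so does the remainder. Hence
$$M_j+1\le C\log S\cdot(M_{j-1}+1).$$
It follows that $t=M_N\le(C\log S)^N$, and (4) gives the growth bound. Finally, $\limsup_tm(\overline W_t)\le0<m(\overline W_{\rm mm})$, so $\overline W_{\rm mm}$ is not a limit point. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

Under Assumption 2, write $G=\sum_iw_ig_i$, where $g_i\in\mathrm{conv}\{Z_e:e\in\mathcal C_i\}$ and $w_i=\sum_{e\in\mathcal C_i}w_e$. By Lemma 1, $w_i/(p_i(1-p_i))\in[c_-,c_+]$.

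**Proof of Theorem 2.** We show by induction that $p_i\ge\beta/3$ for all $i$ at all times. Assume that this holds at $W$. Since $n\epsilon\le1/12$,
$$f\le\frac{3\chi}\beta w,\qquad\|G\|^2\ge\kappa\Big(\sum_iw_i^2-\epsilon w^2\Big)\ge\frac{\kappa w^2}{2n}.\tag{7}$$
For $e\in\mathcal C_j$, we also have $\langle Z_e,G\rangle\ge\kappa(w_j-\epsilon w)$.

If $p_j\ge\beta$, then (7) gives $\langle Z_e,W^+-W\rangle\ge-6\eta\chi n\epsilon/\beta\ge-1$ for all $e\in\mathcal C_j$. Hence $p_j(W^+)\ge p_j/3\ge\beta/3$.

If $\beta/3\le p_j<\beta$, then $w_j\ge c_-\beta/6\ge\epsilon nc_+\ge\epsilon w$. No $\langle Z_e,W\rangle$ with $e\in\mathcal C_j$ decreases, so neither does $p_j$.

This completes the induction. By (7), each step has length $\eta f/\|G\|\le3\eta\chi\beta^{-1}\sqrt{2n/\kappa}$. So $\|W_t\|=O(t)$, which excludes the second case of Theorem 1. ∎

**Proof of Proposition 1.** Here constants may depend on $W_0$. Each step is $\alpha_k\sum_i(w_i/w)g_i$ with $\alpha_k\asymp1$. Let $A_i(t)$ be the sum of the coefficients $\alpha_kw_i/w$ over $k<t$, and let $A^-=\min_iA_i$ and $A^+=\max_iA_i$. At every time,
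$$\kappa A_i-\kappa n\epsilon A^+-C\le m_i\le A_i+\kappa n\epsilon A^++C.$$
Since $w_i\asymp\exp(-|m_i|)$, comparison with a sequence attaining $A^-$ gives
$$w_j/w\le C\exp(A^-+2\kappa n\epsilon A^+-\kappa A_j).$$
Fix $t$. Once $\kappa A_j$ exceeds $A^-(t)+2\kappa n\epsilon A^+(t)+\log t$, each further increment of $A_j$ before time $t$ is at most $C/t$. Hence, at time $t$,
$$\kappa A^+\le A^-+2\kappa n\epsilon A^++\log t+C.$$
As $n\epsilon\le\kappa/4\le1/4$, we get $A^-\ge\kappa A^+/2-\log t-C$. Thus $m(W_t)\ge\kappa^2A^+/4-\log t-C$. This tends to infinity because $A^+\ge ct$, so Lemma 2 applies. ∎

## B Dynamics from Saturated Initialization

### B.1 Key Lemmas

**Lemma 3 (One step).** Let the data be generic, let $W$ be saturated with $m(W)<0$, and put $e=\pi(W)$. Then $W^+=W+b(Z_e+E)$, where
$$\|E\|\le N\chi T^2\exp(-\nu(W)),\qquad\frac{16}K\le b\exp(-\mu(W))\le\frac{4\eta n\chi T^2}{\omega^2},\qquad\rho(W^+/b-Z_e)\le\frac\omega8.$$
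Moreover, $W^+$ is saturated, $\pi(W^+)=F(e)$, the margins $m(W^+)$ and $m(Z_e)$ have the same sign, and
$$\nu(W^+)\ge b\omega/2\ge8\nu(W).$$

*Proof.* Write $G=w_e(Z_e+E)$. Lemma 1 gives the bound on $\|E\|$, which is at most $\omega/256$ by saturation. Also $\omega\le\mathrm{sep}(Z_e)\le\|Z_e\|\le1$, so $\omega/2\le\|Z_e+E\|\le2$.

We have $b=\eta f/(w_e\|Z_e+E\|^2)$. Since $m(W)<0$, some $p_i\le1/2$, so $c_-/2\le f\le nc_+$. The bounds on $b$ follow from Lemma 1 and $K\ge128\chi/\eta$. By saturation,
$$b\ge16\exp(\nu(W))/K\ge16(1+\rho(W))/\omega.\tag{8}$$
As $\rho$ is a seminorm, $\rho(W^+/b-Z_e)\le\rho(W)/b+\|E\|\le\omega/8$.

With respect to $\rho$, each $h_{e'}$ is $2$-Lipschitz and $m$ is $1$-Lipschitz. Both are positively homogeneous. Since $|m(Z_e)|\ge\nu(Z_e)\ge\omega$, the claims about $\pi$ and the sign follow, and $\nu(W^+)\ge x:=b\omega/2$. By (8),
$$x\ge8\rho(W)\ge8\nu(W)\ge8\log(K/\omega).$$
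Finally, $1+\rho(W^+)\le2b=4x/\omega$. Hence
$$K(1+\rho(W^+))/\omega\le(K/\omega)^2x\le\exp(x/4)\exp(x/2)\le\exp(x),$$
so $W^+$ is saturated. ∎

Below, $D$ and $D'$ denote matrices $(x_{j,s}-x_{j,s'})x_{j,1}^\top$ with different index triples $(j,s,s')$, $s<s'$. Then $\mathrm{sep}(W)$ is the minimum of all $|\langle D,W\rangle|$ and $|\langle D\pm D',W\rangle|$.

**Lemma 4 (Genericity).** Almost every dataset is generic. For $d\ge2$, the same holds if the components of the tokens along $u_*$ are held fixed. Under (DM) with $d\ge3$, with probability at least $1-\delta$,
$$\min_e\mathrm{sep}(Z_e)\ge c\,d\,\big(\delta/(n^3T^5)\big)^4$$
for an absolute constant $c>0$.

*Proof.* Let $P$ be one of the quartic polynomials $\langle D,Z_e\rangle$ or $\langle D\pm D',Z_e\rangle$ in the tokens. It has the form $\sum_{a,b}Q(x^a,x^b)$, where $x^a$ collects the $a$-th coordinates of all tokens. The polynomial $Q$ has integer coefficients and is homogeneous quadratic in each argument. Also, $Q(x,x)$ is a product of two nonzero quadratic forms. So $P\not\equiv0$, which proves the first claim.

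Now fix the components along $u_*$. The degree-four part of $P$ is $\sum_{a,b}Q(\xi^a,\xi^b)$, summed over the $d-1$ coordinates of $u_*^\perp$. This proves the second claim.

For each $a<b$, the polynomial $Q(\xi^a,\xi^b)+Q(\xi^b,\xi^a)$ is nonzero, and its monomials occur for no other pair of coordinates. So $P$ has at least $\binom{d-1}2$ degree-four monomials with nonzero integer coefficients. Expanding in Hermite polynomials gives $\mathbb EP^2\ge\binom{d-1}2\ge d^2/16$.

The inequality of Carbery and Wright (2001) states that a nonzero polynomial of degree at most $k$ in independent standard Gaussians satisfies
$$\Pr\big(|P|\le s\sqrt{\mathbb EP^2}\big)\le Cks^{1/k}$$
for an absolute constant $C$. Apply it with $k=4$, and take a union bound over at most $n^3T^5$ polynomials. ∎

**Lemma 5 (One wrong sequence).** Let the data be generic with $\mathcal P=\mathcal C$. Put $A=\log(K/\omega)$ and $M=A+\log A+3$. Suppose that $\langle Z_e,W\rangle=-M$ for one pair $e$, and $\langle Z_{e'},W\rangle=3M$ for all others. Then every $W_0$ near $W$ is saturated and satisfies
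$$\pi(W_0)=e,\qquad m(W_0)<0,\qquad\rho(W_0)\le5M,\qquad\min_ip_i(W_0)\ge\exp(-M)/(2T).$$

*Proof.* At $W$ we have $h_e=M$ and $h_{e'}\ge3M$. So $\nu=M$, $\rho\le4M$ and $p_i\ge\exp(-M)/T$. Since $A>4$, we have $\exp(M-A)>20A>1+4M$. Thus the saturation inequality is strict, and continuity finishes the proof. ∎

### B.2 Proofs of Theorem 3 and Corollary 1

Write $\nu_t=\nu(W_t)$. Suppose that none of $e_0,\dots,e_{t-2}$ is separating. By induction, Lemma 3 applies to $W_0,\dots,W_{t-1}$. We claim that
$$\|W_t\|\ge\nu_t\ge2\,\mathrm{tow}(t).\tag{9}$$
For $t\le1$, this holds because $\nu_0\ge\log128>4$ and $\nu_1\ge8\nu_0$. For $k\ge1$ we have $\nu_k\ge8\log(K/\omega)$, so (8) gives
$$\nu_{k+1}\ge8(\omega/K)\exp(\nu_k)\ge8\exp(7\nu_k/8).$$
This proves (9).

*Part 1.* Lemma 3 applies at all times, with coefficients $b_t\to\infty$ and errors $E_t\to0$. Since $b_t\ge(16/K)\exp(\omega b_{t-1}/2)$, we have $b_t/b_{t-1}\to\infty$. Hence
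$$\|W_t\|\le\|W_0\|+2\sum_{k<t}b_k=o(b_t),$$
and $W_{t+1}/b_t-Z_{e_t}\to0$. This gives the claim about directions, and $\|W_{t+1}\|=\Theta(b_t)$. Finally, $\log b_t=\mu(W_t)+O(1)$ and $\omega b_{t-1}/2\le\mu(W_t)\le\|W_t\|$.

*Part 2.* If $e_t$ is the first separating pair, then $m(W_{t+1})\ge\nu_{t+1}\ge\nu_0\ge r_0$.

*Cycles.* For $T=2$, the definition of $F$ gives
$$|\langle Z_{e_{t+1}},Z_{e_{t+2}}\rangle|\le|\langle Z_{e_{t+1}},Z_{e_t}\rangle|.$$
By genericity, equality holds only if $e_{t+2}=e_t$. Along a cycle equality must hold, so the length is at most two.

Now let Assumption 2 hold with $\epsilon<1$. By Lemma 1(3), every pair $e'$ in the same sequence as $e$ has $h_{e'}(Z_e)\ge\kappa$. Every other sequence $j$ contains a pair with $h_{e'}(Z_e)=|m_j(Z_e)|\le\epsilon\kappa$. So $F(e)$ lies in a different sequence from $e$, and $|\langle\overline Z_e,\overline Z_{F(e)}\rangle|\le\epsilon$. ∎

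**Proof of Corollary 1.** The set $\{\mathrm{sep}=0\}$ is a finite union of subspaces. They are proper, because they do not contain $Z_e$. For $V$ outside this set, $|m(\sigma V)|\ge\nu(\sigma V)\ge\sigma\,\mathrm{sep}(V)$, while the saturation threshold is $O(\log\sigma)$. Apply Theorem 1 if $m(V)>0$, and Theorem 3 if $m(V)<0$. ∎

### B.3 Proof of Theorem 4

All constants in this section are absolute. The scores are $0$ and $1$, so $\mathcal P=\mathcal C$ and $\chi\le3$. Since $d>n\vee T$, almost surely all logit differences can be prescribed. In particular, Assumption 1 holds. We need three properties of the data, and each costs at most $\delta/3$ in probability.

*Near-orthogonality.* By Bernstein's inequality, the Gram matrix of the $nT$ tokens differs entrywise from $dI$ by $O(\sqrt{d\Gamma})\le d/100$. On this event,
$$\kappa\ge d^2/2,\qquad\zeta^2\le3d^2,\qquad\epsilon=O(\Gamma/d),$$
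and every matrix $D$ or $D\pm D'$ has norm at least $d/2$.

*Genericity.* Lemma 4 then gives $K/\omega\le d\,(nT/\delta)^{O(1)}$.

*No separating pair.* Fix $e\in\mathcal C_i$, write $Z_e=kq^\top$ as in Definition 1, and condition on sequence $i$. We have $|u_*^\top k|=1$. We may assume that the component $k_\perp$ orthogonal to $u_*$ has norm at least $1$, since this holds on the first event.

For each $j\ne i$, pick $\tau\ne\mathrm{opt}_j$. If $e$ is separating, then
$$\langle x_{j,\mathrm{opt}_j}-x_{j,\tau},k\rangle\,\langle x_{j,1},q\rangle>0.\tag{10}$$
At least one of the two tokens in the first factor is not $x_{j,1}$. So the first factor equals $\|k_\perp\|(z+z'+s)$, where $|s|\le1$ is fixed, $z$ and $z'$ are standard normal, and $z$ is independent of $(z',x_{j,1})$. Hence (10) fails with probability at least $c_0=\Pr(z>|z'|+1)>0$. These events are independent over $j$. A union bound over $e$ gives a failure probability of at most $nT(1-c_0)^{n-1}\le\delta/3$.

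Now fix data with these three properties. The bounds on $\epsilon,\kappa,\zeta$ give the hypotheses of Proposition 1. Part 1 follows from Theorem 2. Part 2 follows from Lemma 5 and Theorem 3, because $\exp(M)=O\big((K/\omega)\log(K/\omega)\big)$.

For part 3, each $\langle D,W_0\rangle$ and $\langle D\pm D',W_0\rangle$ is a centered Gaussian with standard deviation $\Theta(\sigma)$. With probability at least $1-2\delta/3$,
$$\rho(W_0)=O(\sigma\sqrt\Gamma),\qquad\mathrm{sep}(W_0)=\Omega\big(\sigma\delta/(n^2T^4)\big).$$
In the stated range of small $\sigma$, use $p_i\ge\exp(-\rho)/T$ and part 1. In the stated range of large $\sigma$, the saturation threshold is $O(\log(\sigma dnT/\delta))$, so $W_0$ is saturated.

It remains to check that $m(W_0)<0$. Pick one pair from each sequence. The $n$ Gaussians $\langle Z_e,W_0\rangle$ have a correlation matrix with eigenvalues in $[1-n\epsilon,1+n\epsilon]\subset[\frac23,\frac43]$. After standardization, their density is at most $2^{n/2}$ times that of $\mathcal N(0,\frac43I)$. So they are all positive with probability at most $2^{-n/2}\le\delta/3$. Theorem 3 now gives blow-up. ∎

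### B.4 Proof of Theorem 5

*Part 1.* Let $H$ be the symmetric $n\times n$ matrix with unit diagonal and
$$|H_{i,i+1}|=(n-i)\,n^{-4},\qquad|H_{ij}|=(n+i+j)\,n^{-4}\quad\text{for }|i-j|\ge2.$$
Take an off-diagonal entry to be positive if it lies in row or column $n$, and negative otherwise. By diagonal dominance, $H$ is the Gram matrix of linearly independent unit vectors $k_1,\dots,k_n\in\mathbb R^{n+1}$. Let $q$ be a unit vector orthogonal to them. Put $x_{i,1}=q$ and $x_{i,2}=q+k_i$, and choose $u_*\perp q$ with $u_*^\top k_i=1$ for all $i$.

Then $Z_i=k_iq^\top$, $\kappa=\zeta=1$, $\chi\le3$, $\epsilon\le3n^{-3}$ and $\omega=n^{-4}$. We have $F(i)=i+1$ for $i<n$, and only pair $n$ is separating. The vector $\lambda=H^{-1}\mathbf 1$ has entries $1+O(n^{-2})$. By the KKT conditions, $W_{\rm mm}=\sum_i\lambda_iZ_i$, every constraint is tight, and $\Lambda^2=\sum_i\lambda_i=\Theta(n)$.

Take $W_0$ from Lemma 5 with $e=1$. Its logit gaps are $O(\log n)$. Then $e_t=t+1$ for $t<n$, so (9) and Lemma 3 give
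$$\|W_n\|\ge\mathrm{tow}(n),\qquad m(W_n)>0,\qquad\rho(W_n/b-Z_n)\le\omega/8$$
for some $b>0$. The last bound implies
$$\|W_n\|\ge\langle Z_n,W_n\rangle\ge b/2,\qquad|\langle W_n,W_{\rm mm}\rangle|\le b(1+\Lambda^2\omega/8)\le2b.$$
Thus $\langle\overline W_n,\overline W_{\rm mm}\rangle=O(n^{-1/2})$.

All $p_i(W_n)$ exceed $1/2$, so Theorem 2 applies from time $n$. The trajectory is captured, and its later steps have length $O(\sqrt n)$. Up to time $\mathrm{tow}(n-1)$, it moves a distance $O(\sqrt n\,\mathrm{tow}(n-1))=o(\|W_n\|)$ from $W_n$. The alignment therefore stays below $1/2$ for large $n$.

*Part 2.* Let $\delta=n^{-4}$, and take indices modulo $n$. Choose vectors $k_i,k_i'\in\mathbb R^{2n+1}$ with $\|k_i\|^2=\|k_i'\|^2=2$ and $\langle k_i,k_i'\rangle=1$. Let all inner products between vectors with different indices equal $3\delta$, except that
$$\langle k_i,k_{i+1}\rangle=\delta,\qquad\langle k_i,k_{i-1}'\rangle=-3\delta.$$
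This Gram matrix is strictly diagonally dominant, so such vectors exist and are linearly independent. Let $q$ be a unit vector orthogonal to them. Give sequence $i$ the tokens $q,\ q-k_i,\ q-k_i'$, and choose $u_*\perp q$ with $u_*^\top k_i=u_*^\top k_i'=1$. The first token is optimal, Assumptions 1 and 2 hold, and the pair matrices are $k_iq^\top$ and $k_i'q^\top$.

At $W=k_iq^\top$, the pair with matrix $k_{i+1}q^\top$ has $h_e=\delta$. The two pairs of sequence $i-1$ have $h_e=7\delta$ and $h_e=3\delta$. Every other pair has $h_e\ge3\delta$, and $m(W)=-3\delta$. So the pairs with matrices $k_iq^\top$ form a cycle of length $n$, none of them is separating, and each has $\nu\ge\delta$.

The cycle, the signs of the margins and the positivity of $\nu$ all survive a small perturbation of the tokens within $u_*^\perp$. Such a perturbation preserves the scores, and by Lemma 4 it can be chosen to make the data generic. For a pair $e$ on the cycle and large $\sigma$, Theorem 3 then applies to every $W_0$ near $\sigma Z_e$. ∎
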